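# Asymptotic analysis of the self-dual simplex algorithm beyond the normal distribution

Claude

*Autonomous unpublished manuscript*

Let $\rho(m,n)$ be the average number of steps of the self-dual simplex algorithm, started at the all-ones vector, on a random linear program with $m$ constraints and $n$ variables. Smale bounded $\rho(m,n)$ by $C(m)(\ln n)^{m(m+1)}$ for a wide class of distributions, and Megiddo removed the dependence on $n$ for normal coefficients. We ask how much of the logarithmic factor is needed when the coefficients are drawn independently from some other common density. We construct a symmetric density for which $\rho(m,n)\ge(\ln n)^{\lfloor (m-1)/2\rfloor-o(1)}$ for every $m\ge3$ and infinitely many $n$. For arbitrary densities we reduce the exponent in the upper bound to $O(m\log m)$. Thus the best exponent valid for all densities is $m^{1+o(1)}$. For symmetric log-concave densities, $\rho(m,n)$ is bounded by a function of $m$ alone.

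*Key words:* Probabilistic analysis, self-dual simplex, product distributions, random polytopes.

## 1. Introduction

This paper studies how the average number of steps of the self-dual simplex algorithm [10] depends on the distribution of the data. Smale [18, 19] proved that

$$\rho(m,n)\le C(m)(\ln n)^{m(m+1)}.$$

Megiddo [17] showed that $\rho(m,n)\le C(m)$ when the coefficients are independent standard normal variates, and remarked that Smale's proof applies to a more general model. It is therefore natural to ask whether the logarithm is only a product of Smale's method. Does Megiddo's theorem survive when the normal density is replaced by another symmetric density? If not, what power of $\ln n$ is needed?

There are reasons to expect that it survives. For every symmetric density, the variants of Adler, Karp and Shamir [1] take an expected number of steps bounded in terms of $\min(m,n)$. The self-dual algorithm itself takes $O(m^2)$ steps on the average if it is given a lexicographic starting point (Adler and Megiddo [2], Todd [20]).

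For the usual starting point $e=(1,\dots,1)^{\mathrm T}$, however, the theorem fails. We construct a single symmetric density such that, for every $m\ge3$ and infinitely many $n$,

$$\rho(m,n)\ge\frac{(\ln n)^{k}}{(\ln\ln n)^{k+1}},\qquad k=\lfloor (m-1)/2\rfloor$$

(Theorem 3.5). Although the entries are independent and identically distributed, their rare large values can be arranged to reproduce a worst-case problem with about $\ln n/\ln\ln n$ columns.

The general upper bounds known to us have exponents at least quadratic in $m$. Blair [7] extended Smale's analysis by counting undominated columns. For independent, identically distributed coefficients the number of such columns is of order $(\ln n)^m$ (Bentley et al. [6]; see Devroye [11] for its moments). The upper bound theorem [16] then gives the exponent $m\lfloor (m+1)/2\rfloor$. We prove that, for $m\ge2$,

$$\rho(m,n)\le C(m)(\ln n)^{4(m+1)\lceil\log_2(m+1)\rceil}$$

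(Theorem 4.4). This exponent is the smaller one from $m=49$ on; we have not optimized the factor 4. The proof needs only that the orderings of the entries in the objective row and in the rows of the matrix be independent and uniformly distributed. It gives the same improvement for the number of facets of the convex hull of random points with independent coordinates in fixed dimension. For growing dimension, see [8].

Finally, we extend Megiddo's theorem to all symmetric log-concave densities, with a constant that does not depend on the density (Theorem 5.3). This covers the uniform, Laplace and logistic distributions, and gives a short proof for the normal one.

A survey of the subject, including smoothed analysis, is given in [9]. Smoothed bounds depend on the size of the noise relative to the data, so they do not address our question. Sections 3, 4 and 5 below are independent of each other and have their own notation.

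## 2. Preliminaries

Let $A\in R^{m\times n}$ have columns $a_1,\dots,a_n$. For $\lambda\ge0$ consider the dual pair

$$
\begin{array}{llll}
\text{Maximize} & (c-\lambda e)^{\mathrm T}x \qquad& \text{Minimize} & (b+\lambda e)^{\mathrm T}y\\
\text{subject to} & Ax\le b+\lambda e, \qquad& \text{subject to} & c_j-a_j^{\mathrm T}y\le\lambda\quad(j=1,\dots,n),\\
& x\ge0, & & y\ge0.
\end{array}
$$

A *basis* is a pair $(I,J)$ of sets of rows and columns which defines a nonsingular square submatrix of $A$, possibly empty. It is *optimal at* $\lambda$ if its primal and dual basic solutions are both feasible. The objective value of a basis is a polynomial in $\lambda$ of degree at most two.

Let $S=S(A,b,c)$ be the number of bases that are optimal for some $\lambda\ge0$. The self-dual algorithm decreases $\lambda$ from infinity until it reaches zero or one of the two problems becomes infeasible. For data in general position it visits exactly these $S$ bases. Its number of steps is between $S-1$ and $2S$, according as one counts simplex pivots or Lemke pivots. The difference is immaterial here, and we put $\rho(m,n)=\mathscr E[S]$.

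Note that $S$ is unchanged if $A$ is multiplied by a positive number, or if $b$ and $c$ are multiplied by a common positive number. Let $\lambda^*$ be the largest of the numbers $c_j$ and $-b_i$.

**Proposition 2.1.** *If $(I,J)$ is optimal at $\lambda$ and $J\neq\emptyset$, then $\lambda\le\lambda^*$, and there is $y\ge0$ such that*

$$c_j-a_j^{\mathrm T}y\le\lambda\ \text{ for all } j,\ \text{ with equality for } j\in J.\tag{2.1}$$

**Proof.** Take the dual basic solution for $y$. If $\lambda>\lambda^*$, then zero is the only optimal dual solution, and it gives equality for no $j$. ∎

Each $J$ belongs to at most $2^m$ bases, so for upper bounds it suffices to count the sets $J$ in (2.1). For the lower bound we need the following stability property.

**Proposition 2.2.** *Suppose that for the data $(A,0,c)$ the optimal value is finite on an open interval $\Delta\subset(0,\infty)$, and agrees with $T$ different polynomials on $T$ open subintervals. Then $S\ge T$ for all data in a neighborhood of $(A,0,c)$.*

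**Proof.** Fix $\lambda\in\Delta$. The point $x=0$ satisfies $Ax<\lambda e$. A dual feasible solution for a smaller member of $\Delta$ satisfies $c_j-a_j^{\mathrm T}y<\lambda$ for all $j$. Move a pair of optimal solutions slightly towards these two points. This gives nearly optimal solutions which remain feasible under small changes of the data. By weak duality, the optimal value at $\lambda$ is continuous in the data at $(A,0,c)$.

Now suppose that a sequence of data with $S<T$ converges to $(A,0,c)$. Select $2T$ points in each subinterval. After passing to a subsequence, we may assign to each point a basis which is optimal there throughout the sequence. Fewer than $T$ bases are assigned.

In each subinterval, some basis is therefore assigned to three points. The value polynomial of that basis converges to the polynomial of the subinterval. These $T$ bases must then be distinct, a contradiction. ∎

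## 3. A lower estimate of $\rho(m,n)$

Let $m\ge3$ and $k=\lfloor (m-1)/2\rfloor$. We use the following theorem of Amenta and Ziegler [3]: *for fixed $d\ge2$ there are $d$-polytopes with at most $N$ facets which have a two-dimensional projection with $\Omega(N^{\lfloor d/2\rfloor})$ vertices.*

**Proposition 3.1.** *There is $C_1(m)>0$ such that, for every large $N$, there exist $p_1,\dots,p_N\in R^{m-2}$ and $h_1,\dots,h_N\in R$ for which the convex piecewise linear function*

$$\chi(s)=\min_{\omega\in R^{m-2},\ \omega_1=s}\ \max_{\xi}\,(p_\xi^{\mathrm T}\omega+h_\xi)$$

*has $T\ge C_1(m)N^k$ breakpoints. The minimizers are bounded when $s$ is bounded.*

**Proof.** Take the polytope above with $d=m-1$ and with the origin in its interior. Choose coordinates so that the projection is $x\mapsto(x_1,x_{m-1})$, and at least half of the vertices of the image have a positive second coordinate. Write the polytope as $\{x:(p_\xi,h_\xi)^{\mathrm T}x\le1,\ \xi=1,\dots,N\}$.

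Its gauge is $\max_\xi(p_\xi,h_\xi)^{\mathrm T}x$, which has bounded level sets. Minimizing the gauge over a fiber gives the gauge of the image polygon. Thus $\chi(s)$ is the gauge of the polygon at $(s,1)$. It has a breakpoint whenever the ray through $(s,1)$ meets a vertex. ∎

We duplicate these data by putting $(p_{\xi+N},h_{\xi+N})=(p_\xi,h_\xi)$. Let $g(\xi)=\ln(\xi/(N+\frac12))$. This function is increasing and strictly concave, negative for $\xi\le N$ and positive for $\xi\ge N+1$. Define

$$\eta=(1,2,\dots,m)^{\mathrm T},\qquad H=\|\eta\|^2,\qquad z^0=\eta/H,\qquad r=\Big(1,\frac12,\dots,\frac1{m-1},-\frac{m-1}m\Big)^{\mathrm T}.$$

Then $r^{\mathrm T}z^0=0$. The entries of $r$ are not in arithmetic progression, so $\eta,r,e$ are linearly independent. Choose $B\in R^{m\times(m-2)}$, with first column $e$, such that the matrix $(\eta,r,B)$ is nonsingular.

For a small $\varepsilon>0$, depending only on $m$ and $N$, let

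$$\hat u_\xi=\eta+\varepsilon g(\xi)r+\varepsilon^2Bp_\xi,\qquad u_\xi=\frac{\hat u_\xi}{\hat u_\xi^{\mathrm T}z^0-\varepsilon^3h_\xi}\qquad(\xi=1,\dots,2N).$$

Thus

$$u_\xi=\eta+\varepsilon g(\xi)r+O(\varepsilon^2).\tag{3.1}$$

We describe a point $z\in R^m$ by coordinates $(\tau,\beta,\omega)$, where

$$\eta^{\mathrm T}(z-z^0)=-\varepsilon^3\tau,\qquad r^{\mathrm T}(z-z^0)=\varepsilon^2\beta,\qquad B^{\mathrm T}(z-z^0)=\varepsilon\omega.$$

Substitution shows that

$$u_\xi^{\mathrm T}z\le1\iff \tau\ge g(\xi)\beta+p_\xi^{\mathrm T}\omega+h_\xi.\tag{3.2}$$

For each $\xi\le N$, one of $g(\xi)\beta$ and $g(\xi+N)\beta$ is nonnegative. Hence the $2N$ inequalities (3.2) together imply $\tau\ge\chi(\omega_1)$.

Fix a bounded open interval $\Sigma$ containing the breakpoints of $\chi$. For $s\in\Sigma$, let $z(s)$ be the point with $\tau=\chi(s)$, $\beta=0$, and $\omega$ a minimizer in the definition of $\chi(s)$. It satisfies all the inequalities (3.2).

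A matrix with independent entries which contains the columns $-u_\xi$ will also contain many other combinations of their entries. We control these by weights. Let $u_{\xi l}$ be the $l$th entry of $u_\xi$; these numbers are positive and distinct for small $\varepsilon$. Give $\pm u_{\xi l}$ the *level* $l$ and the *weight*

$$\kappa(\xi,l)=2mNl^2+\begin{cases}\xi&\text{if } l<m,\\ (m-1)(2N-\xi)&\text{if } l=m.\end{cases}$$

A number of absolute value at most $1/(4H)$ is called *small*, and has level and weight zero. The entries of every $u_\xi$ have the same total weight,

$$W=2mNH+2(m-1)N.$$

Call a vector in $R^m$ *admissible* if each entry is either small or one of the numbers $\pm u_{\xi l}$, and the total weight is at most $W$. Any level may appear in any position.

The next proposition shows that the other admissible vectors do not cut off the points $z(s)$. Convexity is used to force equal indices, as in Behrend's construction [5].

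**Proposition 3.2.** *If $\varepsilon$ is sufficiently small, then $z(s)>0$ and $u^{\mathrm T}z(s)\le1$ for every $s\in\Sigma$ and every admissible $u$.*

**Proof.** Uniformly in $s$, we have $z(s)=z^0+O(\varepsilon)$ and $\eta^{\mathrm T}z(s)=1+O(\varepsilon^3)$. In particular $z(s)>0$, so we may assume $u\ge0$. Let $l_i$ be the level of the $i$th entry of $u$. Since $W<2mN(H+1)$, we have $\sum l_i^2\le H$.

Suppose first that $l_i\ne i$ for some $i$. Then

$$2\sum il_i=H+\sum l_i^2-\sum(i-l_i)^2\le2H-1.$$

The small entries contribute at most $1/(4H)$ to $u^{\mathrm T}z^0$. Therefore

$$u^{\mathrm T}z(s)\le1-\frac1{2H}+\frac1{4H}+O(\varepsilon)<1.$$

Otherwise the $i$th entry is $u_{\xi_i i}$ for some $\xi_i$, and the bound on the weight reads $\xi_1+\dots+\xi_{m-1}\le(m-1)\xi_m$. By (3.1),

$$u^{\mathrm T}z(s)=1+\frac\varepsilon H\Big(\sum_{i<m}g(\xi_i)-(m-1)g(\xi_m)\Big)+O(\varepsilon^2).$$

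Since $g$ is increasing and strictly concave, the coefficient of $\varepsilon$ is negative unless all the $\xi_i$ are equal. There are finitely many choices of the $\xi_i$, so one $\varepsilon$ serves for all of them. If the $\xi_i$ are equal, then $u$ is one of the $u_\xi$, and (3.2) applies. ∎

Let $\theta=1/(4H(m+1))$ and $a^*=\theta(\eta+e)$. The entries of $a^*$ are small. Let $\mathscr A$ be the set of $m\times n$ matrices whose columns are all admissible, whose first column is $a^*$, and among whose columns are $-u_1,\dots,-u_{2N}$. This set is compact. Denote $e^1=(1,0,\dots,0)^{\mathrm T}\in R^n$.

**Proposition 3.3.** *If $\varepsilon$ is sufficiently small, there is $\delta>0$ such that $S>T$ whenever the data are entrywise within $\delta$ of $(A,0,e^1)$ for some $A\in\mathscr A$.*

**Proof.** Consider the data $(A,0,e^1)$ and substitute $y=\lambda z$. The dual problem is to minimize $\lambda^2e^{\mathrm T}z$ subject to

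$$(a^*)^{\mathrm T}z\ge\frac1\lambda-1,\qquad -a_j^{\mathrm T}z\le1\quad(j\ge2),\qquad z\ge0.$$

In our coordinates,

$$e^{\mathrm T}z=e^{\mathrm T}z^0+\varepsilon\omega_1,\qquad (a^*)^{\mathrm T}z=(a^*)^{\mathrm T}z^0+\theta\varepsilon(\omega_1-\varepsilon^2\tau).$$

For real $s$ put $\sigma(s)=(a^*)^{\mathrm T}z^0+\theta\varepsilon(s-\varepsilon^2\chi(s))$. This function is concave, with $T$ breakpoints, and it is strictly increasing when $\varepsilon$ is small. On $\Sigma$ it equals $(a^*)^{\mathrm T}z(s)>0$.

Let $s\in\Sigma$ and $1/\lambda-1=\sigma(s)$. By Proposition 3.2, $z(s)$ is feasible. Every feasible $z$ has $\tau\ge\chi(\omega_1)$, and hence

$$\sigma(s)\le(a^*)^{\mathrm T}z\le\sigma(\omega_1).$$

Thus $\omega_1\ge s$, so $z(s)$ is optimal. The optimal value is

$$\lambda^2\big(e^{\mathrm T}z^0+\varepsilon\,\sigma^{-1}(1/\lambda-1)\big).$$

On each linear piece of $\sigma^{-1}$ this is a polynomial in $\lambda$, whose linear coefficient is $\varepsilon$ times the slope of the piece. We thus have $T+1$ different polynomials. The claim follows from Proposition 2.2 and the compactness of $\mathscr A$. ∎

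We now turn weights into probabilities. Let $\phi$ be the standard normal density.

**Proposition 3.4.** *Let $\mu_0$ be a symmetric distribution with finite support, and let $0<t<1$. For every sufficiently large $n$ there is a symmetric distribution $\mu\ge(1-t)\mu_0$, with finite support, such that independent coefficients with density $\mu*\phi$ give*

$$\rho(m,n)\ge C_2(m)\,t^m\Big(\frac{\ln n}{\ln\ln n}\Big)^k,$$

*where $C_2(m)>0$ depends only on $m$.*

**Proof.** Let $N$ be the largest integer for which $q=n^{-1/(W+1/2)}$ is at most $N^{-3m}$. Since $W$ is proportional to $N$, this $N$ is of order $\ln n/\ln\ln n$. For a large number $M$, to be chosen last, let $\mu$ put

- mass $q^{\kappa(\xi,l)}$ at each of the points $\pm Mu_{\xi l}$;
- mass $t/(4m)$ at each of the points $\pm Ma_i^*$;
- mass $1/n$ at each of the points $\pm M^2$.

These masses add up to at most $4mNq+t/2+2/n$, which is less than $t$ for large $n$. Distribute the remaining mass according to $\mu_0$. We take $M$ so large that the points of the support of $\mu_0$, divided by $M$, are small.

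First draw all the coefficients from $\mu$. Let $E_1$ be the event that $A/M\in\mathscr A$, $c_1=M^2$, and no other coefficient equals $\pm M^2$. The probability that $c_1=M^2$ and $a_1=Ma^*$ is $n^{-1}(t/4m)^m$. The other coefficients are independent of these, and for them we have three estimates.

(i) The probability that none equals $\pm M^2$ tends to $\exp(-2m-2)$.

(ii) A column equals $-Mu_\xi$ with probability $q^W=q^{-1/2}/n$. Hence the probability that one of these $2N$ columns is missing is at most $2N\exp(-\frac12q^{-1/2})$, which tends to zero.

(iii) Disregarding the values of small entries, there are $(4mN+1)^m$ patterns for a column of $A/M$ without an entry $\pm M$. A pattern of weight greater than $W$ has probability at most $q^{W+1}=q^{1/2}/n$. Hence the probability that such a column occurs is at most $(4mN+1)^mN^{-3m/2}$, which tends to zero.

Define $E_j$ in the same way, with column $j$ in the role of the first column. These events are disjoint, so their union has probability at least

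$$(t/4m)^m\big(\exp(-2m-2)-o(1)\big).$$

Now add independent standard normal variates to all the coefficients. With probability $1-o(1)$, none of them exceeds $n$ in absolute value.

None of these estimates depends on $M$. Suppose that $M$ is large enough, that some $E_j$ occurs, and that the normal variates are so bounded. Then $(A/M,\,b/M^2,\,c/M^2)$ satisfies the hypothesis of Proposition 3.3, up to the order of the columns. Thus $S>C_1(m)N^k$. ∎

**Theorem 3.5.** *There is a symmetric density $f$, a mixture of translates of $\phi$, with the following property. If all the coefficients are independent with density $f$, then for every $m\ge3$ there are infinitely many $n$ such that*

$$\rho(m,n)\ge\frac{(\ln n)^{k}}{(\ln\ln n)^{k+1}},\qquad k=\lfloor (m-1)/2\rfloor.$$

**Proof.** Let $m_1,m_2,\dots$ contain every integer $m\ge3$ infinitely often. Starting from the unit mass $\mu_0$ at zero, we choose $n_i$ and $\mu_i$ inductively. Write $D_i=m_in_i+m_i+n_i$ for the number of coefficients.

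At step $i$, put $t_i=2^{-i}/\max(1,D_1,\dots,D_{i-1})$. Apply Proposition 3.4 to $m_i$, $\mu_{i-1}$ and $t_i$, with $n_i\ge i$ so large that $C_2(m_i)t_i^{m_i}\ln\ln n_i\ge2$. Call the resulting distribution $\mu_i$.

Since $\sum t_i<\infty$, the $\mu_i$ converge in total variation to a symmetric distribution $\mu$, and

$$\mu\ge\prod_{j>i}(1-t_j)\,\mu_i\ge\Big(1-\frac1{2D_i}\Big)\mu_i.$$

Let $f=\mu*\phi$. The joint density of $D_i$ coefficients under $f$ is at least half their joint density under $\mu_i*\phi$. The required inequality follows at each $(m_i,n_i)$. ∎

## 4. An upper estimate for general distributions

We say that random points $v_1,\dots,v_n\in R^d$ have *independent ranks* if two conditions hold. Almost surely there are no ties in any coordinate, and the $d$ orderings of the points by their coordinates are independent uniform permutations. The numerical values may depend on these orderings in any way. We will take $d=m+1$ and $v_j=(c_j,-a_j)$.

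In this section $d\ge3$, $n$ is large, and implied constants depend only on $d$. The plan is to cover all half-spaces of small probability by a few sets of small probability, in the spirit of the cap coverings of Bárány and Larman [4].

Let $L=\lceil\log_2n\rceil$ and $\Gamma=\{0,\dots,L\}^d$. Let $\nu$ be the product measure on $\Gamma$ with $\nu(t_l\ge s)=2^{-s}$ for $s=0,\dots,L$.

Form a binary tree by splitting $\{1,\dots,d\}$ repeatedly, as evenly as possible, until singletons remain. There are $d-1$ internal nodes, and each index lies in at most $\lceil\log_2d\rceil$ of them. Hence

$$\gamma:=4\sum_{Q\text{ internal}}(|Q|-1)\le4d\lceil\log_2d\rceil-4d+4.$$

A *scheme* assigns to each internal node a map $\{0,\dots,L\}^2\to\{0,\dots,L\}$. Given $t\in\Gamma$, label the leaf $l$ by $t_l$, and label each internal node by applying its map to the labels of its children. A *scheme set* is the set of all $t$ for which a given scheme gives the root a label at least $s$, where $0\le s\le L+1$. There are $\exp O(L^2\ln L)$ scheme sets.

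We use the standard fact that $h$ linear forms in $p$ variables have at most $3(2h+1)^{p-1}$ sign patterns, zero signs included.

The rounding in the next proof comes from approximate counting of knapsack solutions [13], in the divide-and-conquer form of [12]. Our concern is the number of its outcomes as the weights vary. Halving keeps this number small, as it does in Gusfield's bound for parametric shortest paths [14].

**Proposition 4.1.** *Let $f_1,\dots,f_d$ be real functions on $\{0,\dots,L\}$, and let $\varepsilon\ge2^{-L}$. There is a family of $O(L^\gamma)$ scheme sets, each of measure $O(\varepsilon)$, such that every set*

$$\Big\{t\in\Gamma:\sum_l w_lf_l(t_l)\ge\lambda\Big\}\qquad(w\in R^d,\ \lambda\in R)$$

*of measure at most $\varepsilon$ is contained in a member of the family.*

**Proof.** Fix $w$. For a node $Q$, let $w_Q$ be the restriction of $w$ to $Q$, and let $X_Q(t)=\sum_{l\in Q}w_lf_l(t_l)$. We construct a scheme, together with a vector $p_Q(s)\in R^Q$ for each label $s$ which occurs at $Q$. We write $Z_Q(t)=w_Q^{\mathrm T}p_Q(s)$, where $s$ is the label which $t$ gives to $Q$. At the leaf $l$, take $p_{\{l\}}(s)=f_l(s)$.

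Suppose that the children $Q'$ and $Q''$ of $Q$ have been treated. To each pair $\alpha=(s',s'')$ of labels which occur at them, attach the vector $p_\alpha=(p_{Q'}(s'),p_{Q''}(s''))$. List the pairs in decreasing order of $w_Q^{\mathrm T}p_\alpha$, breaking ties lexicographically. Let $P_\alpha$ be the total probability of the pairs up to and including $\alpha$. Give $\alpha$ the label

$$\min\{L,\lfloor\log_2(1/P_\alpha)\rfloor\},$$

and let $p_Q(s)$ be the vector of the first pair with label $s$. Pairs which do not occur receive the label 0.

Put $Y=Z_{Q'}+Z_{Q''}$. By construction $Z_Q\ge Y$. If the event $Z_Q\ge\lambda$ is nonempty, it is the event that the label is at least $s$, for some label $s$ which occurs. Its measure is then at most $2^{-s}$. If $s<L$, the first pair $\alpha$ with label $s$ shows that $\nu(Y\ge\lambda)\ge P_\alpha>2^{-s-1}$. In all cases,

$$\nu(Z_Q\ge\lambda)\le2\nu(Y\ge\lambda)+2^{-L}.\tag{4.1}$$

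We claim that, with $C_Q=5^{|Q|-1}$,

$$Z_Q\ge X_Q\quad\text{and}\quad\nu(Z_Q\ge\lambda)\le C_Q\big(\nu(X_Q\ge\lambda)+2^{-L}\big)\ \text{ for all }\lambda.\tag{4.2}$$

This is clear at the leaves, and the first assertion passes directly from children to parent. For the second, note that the variables at $Q'$ are independent of those at $Q''$. Conditioning first on $Z_{Q''}$ and then on $X_{Q'}$, we get

$$\nu(Y\ge\lambda)\le C_{Q'}\big(\nu(X_{Q'}+Z_{Q''}\ge\lambda)+2^{-L}\big)\le C_{Q'}C_{Q''}\big(\nu(X_Q\ge\lambda)+2\cdot2^{-L}\big).$$

Together with (4.1), this proves (4.2).

Apply (4.2) at the root. If $\{X_Q\ge\lambda\}$ has measure at most $\varepsilon$, it lies in the scheme set $\{Z_Q\ge\lambda\}$, whose measure is at most $5^d\varepsilon$. The scheme sets of one scheme are nested. We put into our family the largest of them whose measure is at most $5^d\varepsilon$.

It remains to count the schemes obtained as $w$ varies. Once the maps and vectors below $Q$ are given, the vectors $p_\alpha$ and the probabilities of the pairs are fixed. The map and vectors at $Q$ then depend only on the order of the list. That order is determined by the signs of at most $(L+1)^4$ linear forms $w_Q^{\mathrm T}(p_\alpha-p_{\alpha'})$ in $|Q|$ variables. There are thus $O(L^{4(|Q|-1)})$ possibilities at $Q$. Multiplying over the internal nodes gives $O(L^\gamma)$. ∎

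In our application the functions $f_l$ will depend on the sample, so we need estimates which hold for all of them at once. A *threshold set* is a set $\{t\in\Gamma:\sum_l g_l(t_l)\ge0\}$, where the $g_l$ are arbitrary real functions.

**Proposition 4.2.** *Let $t^1,\dots,t^n$ be independent with distribution $\nu$. There is $K=O(L^2\ln L)$ such that, with probability at least $1-n^{-d}$,*

(a) *every threshold set of measure at least $K/n$ contains some $t^j$, and*

(b) *every scheme set $D$ contains $t^j$ for at most $2n\nu(D)+K$ indices $j$.*

**Proof.** A threshold set is determined by the signs of $|\Gamma|$ linear forms in the $d(L+1)$ values $g_l(s)$. Hence there are $\exp O(L\ln L)$ threshold sets. Each violates (a) with probability at most $\exp(-K)$.

The number $Z$ of indices in (b) satisfies $\mathscr E[\exp Z]\le\exp(2n\nu(D))$. By Markov's inequality, each scheme set violates (b) with probability at most $\exp(-K)$. Take $K$ to be a large multiple of $L^2\ln L$, and sum over all the sets. ∎

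Let $F$ be the number of sets $J$, with $1\le|J|\le d$, for which there is a nonzero $w\ge0$ such that every $j\in J$ maximizes $w^{\mathrm T}v_j$.

**Proposition 4.3.** *If $v_1,\dots,v_n$ have independent ranks, then $\mathscr E[F]=O((\ln n)^{4d\lceil\log_2d\rceil})$.*

**Proof.** For each $l$, draw $n$ independent uniform variates on $(0,1)$, independently of everything else. Give the $i$th smallest to the point with the $i$th largest $l$th coordinate. Because the ranks are independent and uniform, the resulting variates $U_{jl}$ are independent and uniform. Put

$$t^j_l=\min\{L,\lfloor\log_2(1/U_{jl})\rfloor\}.$$

Then $t^1,\dots,t^n$ are independent with distribution $\nu$. Moreover, $t^j_l>t^{j'}_l$ implies $v_{jl}>v_{j'l}$. We may therefore choose numbers $f_l(0)<\dots<f_l(L+1)$ such that

$$f_l(t_l^j)<v_{jl}<f_l(t_l^j+1)\quad\text{for all } j,l.$$

Assume (a) and (b). Let $J$ and $w$ be as in the definition of $F$, let $\lambda=\max_j w^{\mathrm T}v_j$, and put

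$$E^-=\Big\{t:\sum_l w_lf_l(t_l)\ge\lambda\Big\},\qquad E^+=\Big\{t:\sum_l w_lf_l(t_l+1)\ge\lambda\Big\}.$$

The set $E^-$ contains no $t^j$, so $\nu(E^-)<K/n$. The set $E^+$ contains $t^j$ for all $j\in J$. If $t\in E^+$ and all $t_l<L$, then $t+e\in E^-$ and $\nu(\{t+e\})\ge2^{-d}\nu(\{t\})$. Hence

$$\nu(E^+)\le2^d\nu(E^-)+d2^{-L}\le(2^dK+d)/n=:\varepsilon.$$

Apply Proposition 4.1 to the functions $f_l(\cdot+1)$. It gives $O(L^\gamma)$ scheme sets, not depending on $w$, one of which contains $E^+$. By (b), each of them contains $t^j$ for $O(K)$ indices. Thus

$$F=O(L^\gamma K^d)=O\big(L^{\gamma+2d}(\ln L)^d\big).$$

Since $d\ge3$, we have $\gamma+2d<4d\lceil\log_2d\rceil$. Finally, $F\le n^d$ always, so the failure of (a) or (b) contributes at most 1 to the expectation. ∎

**Theorem 4.4.** *Let $m,n\ge2$, and suppose that the points $(c_j,-a_j)$ have independent ranks. This holds, in particular, for independent coefficients with any common density. Then, whatever the distribution of $b$,*

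$$\rho(m,n)\le C(m)(\ln n)^{4(m+1)\lceil\log_2(m+1)\rceil},$$

*where $C(m)$ depends only on $m$.*

**Proof.** Proposition 2.1, with $w=(1,y)$, gives $S\le1+2^mF$. Apply Proposition 4.3. Bounded values of $n$ are absorbed into $C(m)$. ∎

**Corollary 4.5.** *Let $d\ge3$ be fixed. The convex hull of $n$ independent points from a product of $d$ continuous distributions has an expected number of facets $O((\ln n)^{4d\lceil\log_2d\rceil})$.*

**Proof.** A facet is determined by $d$ affinely independent vertices. Apply Proposition 4.3 after each of the $2^d$ sign changes of the coordinates. ∎

## 5. The estimate for log-concave densities

In this section all the coefficients are independent. The entries of $b$ and $c$ have one common symmetric log-concave density. The entries in each row of $A$ also have a common symmetric log-concave density, which may depend on the row.

Let $n\ge2$ and $L=\lceil\log_2n\rceil$. The tail $G(x)=\Pr(c_1>x)$ is continuous and log-concave. For an integer $r\ge0$, define $\lambda_r$ by $G(\lambda_r)=2^{-L-r}$.

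Fix $r$, and let $g(x)=G(\lambda_r-x)$ for $x\ge0$. This function is positive, nondecreasing and log-concave. Put $X_0=1$ and $X_i=|a_{i1}|$ for $i=1,\dots,m$. For $y=(y_0,\dots,y_m)\ge0$ and $s\ge0$, let

$$\Psi(y)=\mathscr E\Big[g\Big(\sum_{i=0}^m y_iX_i\Big)\Big],\qquad\psi_i(s)=\mathscr E[g(sX_i)].$$

**Proposition 5.1.** *If $0\le y\le y'$, then*

$$\frac{\Psi(y')}{\Psi(y)}\le\prod_{i=0}^m\frac{\psi_i(y_i')}{\psi_i(y_i)}.$$

**Proof.** Change one coordinate at a time, and condition on the sum $z\ge0$ of the other terms. It suffices to show that, for $0\le s\le s'$,

$$\mathscr E[g(z+sX_i)]\,\psi_i(s')-\mathscr E[g(z+s'X_i)]\,\psi_i(s)\ge0.\tag{5.1}$$

For $i=0$ this is the log-concavity of $g$. For $i\ge1$ we may assume $s>0$, by continuity. Let $f_s$ be the density of $sX_i$. As in the basic composition formula [15], the left side of (5.1) equals

$$\iint_{0<x<x'}\big[f_s(x)f_{s'}(x')-f_s(x')f_{s'}(x)\big]\big[g(x+z)g(x')-g(x'+z)g(x)\big]\,dx\,dx'.$$

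The second factor is nonnegative because $g$ is log-concave. The density $f_1$ is log-concave and nonincreasing on $(0,\infty)$, so $\ln f_1(\exp t)$ is concave in $t$. This makes the first factor nonnegative too. ∎

Let $F_r$ be the number of sets $J$, with $1\le|J|\le m$, which satisfy (2.1) for some $y\ge0$ and some $\lambda\le\lambda_r$.

**Proposition 5.2.** $\mathscr E[F_r^2]^{1/2}\le C(m)(r+1)^{m+2}$.

**Proof.** Write $y_0=\lambda_r-\lambda$, so that a pair $(\lambda,y)$ becomes a point of $R_+^{m+1}$. Each $\psi_i$ is continuous and nondecreasing, starts at $2^{-L-r}$, and tends to 1. For $0\le k<L+r$, let $s_{ik}$ be the least $s$ with $\psi_i(s)=2^{k-L-r}$. Put $s_{i,L+r}=\infty$. The boxes $\prod_i[s_{ik_i},s_{i,k_i+1})$ partition $R_+^{m+1}$.

Consider one box, with lower corner $y^-$ and upper corner $y^+$. Let $k=\max_i k_i$ and $P=\Psi(y^-)$. Then $P\ge2^{k-L-r}$, so $nP\ge2^{k-r-1}$. Call column $j$ *inner* if

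$$a_j\le0\quad\text{and}\quad c_j+\sum_{i\ge1}y_i^-|a_{ij}|>\lambda_r-y_0^-,$$

and *outer* if

$$c_j+\sum_{i\ge1}y_i^+|a_{ij}|\ge\lambda_r-y_0^+.$$

If the box is unbounded, we call every column outer; in that case $P\ge\frac12$. By symmetry, a column is inner with probability $2^{-m}P$. By Proposition 5.1, it is outer with probability at most $2^{m+1}P$.

If (2.1) holds at a point of the box, then no column is inner and every member of $J$ is outer. Given that no column is inner, the number of outer columns is binomial, with mean at most $2^{m+2}nP$. Hence the number $F'$ of sets $J$ arising from this box satisfies

$$\mathscr E[(F')^2]\le C'(m)(1+nP)^{2m}\exp(-2^{-m}nP)\le C''(m)(1+nP)^{-2}.$$

At most $(k+1)^{m+1}$ boxes have a given value of $k$. By Minkowski's inequality,

$$\mathscr E[F_r^2]^{1/2}\le C''(m)^{1/2}\sum_{k\ge0}(k+1)^{m+1}\min\{1,2^{r+1-k}\},$$

which gives the claim. ∎

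**Theorem 5.3.** *Under the assumptions of this section, $\rho(m,n)\le C(m)$, where $C(m)$ depends neither on $n$ nor on the densities. If all the coefficients have the same symmetric log-concave density, then $\rho(m,n)\le C(\min(m,n))$.*

**Proof.** The case $n=1$ is trivial. Otherwise, almost surely $\lambda^*\le\lambda_r$ for some $r$. By Proposition 2.1,

$$S\le1+2^m\Big(F_0+\sum_{r\ge1}F_r\,\mathbf 1\{\lambda^*>\lambda_{r-1}\}\Big).$$

Moreover,

$$\Pr(\lambda^*>\lambda_{r-1})\le(m+n)2^{1-L-r}\le(m+1)2^{1-r}.$$

The Cauchy–Schwarz inequality and Proposition 5.2 now bound $\mathscr E[S]$ by a multiple, depending only on $m$, of the convergent series $\sum_r(r+1)^{m+2}2^{-r/2}$.

The last assertion follows from $S(A,b,c)=S(-A^{\mathrm T},-c,-b)$. ∎

## 6. Conclusion

Let $\alpha(m)$ be the infimum of the exponents $\alpha$ such that $\rho(m,n)=O((\ln n)^\alpha)$ for independent coefficients with any common density. Theorems 3.5 and 4.4 show that, for $m\ge3$,

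$$\lfloor (m-1)/2\rfloor\le\alpha(m)\le4(m+1)\lceil\log_2(m+1)\rceil.$$

The same bounds hold if only symmetric densities are allowed.

Megiddo [17, Section 6] cautioned that his theorem is not explained by the fact that most of the problems are unbounded. Theorem 3.5 confirms this. Under our density, just as under the normal one, each column certifies unboundedness by its signs with probability $2^{-m-1}$, and yet $\rho(m,n)$ is unbounded in $n$. The theorem also separates starting points: on the same random problems, the lexicographic start needs only $O(m^2)$ steps on the average [2, 20].

We have not closed the gap of order $\log m$ between the two estimates of $\alpha(m)$. The extra factor comes from the depth of the tree in Proposition 4.1, and a covering by $L^{O(d)}$ scheme sets would give $\alpha(m)=\Theta(m)$. Also, for a fixed density our lower bound holds only along a subsequence of $n$. It holds for all large $n$ if the density may depend on $m$ and $n$ (Proposition 3.4). Finally, our proof of Theorem 5.3 does not give a constant polynomial in $m$.

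## References

[1] I. Adler, R.M. Karp and R. Shamir, "A family of simplex variants solving an $m\times d$ linear program in expected number of pivot steps depending on $d$ only", *Mathematics of Operations Research* 11 (1986) 570–590.

[2] I. Adler and N. Megiddo, "A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension", *Journal of the ACM* 32 (1985) 871–895.

[3] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", in: *Advances in discrete and computational geometry*, Contemporary Mathematics 223 (AMS, Providence, RI, 1999) pp. 57–90.

[4] I. Bárány and D.G. Larman, "Convex bodies, economic cap coverings, random polytopes", *Mathematika* 35 (1988) 274–291.

[5] F.A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences* 32 (1946) 331–332.

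[6] J.L. Bentley, H.T. Kung, M. Schkolnick and C.D. Thompson, "On the average number of maxima in a set of vectors and applications", *Journal of the ACM* 25 (1978) 536–543.

[7] C. Blair, "Random linear programs with many variables and few constraints", *Mathematical Programming* 34 (1986) 62–71.

[8] S. Brazitikos and M. Pafis, "Many facets in random polytopes from product and log-concave measures", arXiv:2608.26692 (2026).

[9] D. Dadush and S. Huiberts, "A friendly smoothed analysis of the simplex method", arXiv:1711.05667 (2017).

[10] G.B. Dantzig, *Linear programming and extensions* (Princeton University Press, Princeton, NJ, 1963).

[11] L. Devroye, "A note on finding convex hulls via maximal vectors", *Information Processing Letters* 11 (1980) 53–56.

[12] P. Gawrychowski, L. Markin and O. Weimann, "A faster FPTAS for #Knapsack", arXiv:1802.05791 (2018).

[13] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda, "An FPTAS for #Knapsack and related counting problems", in: *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science* (2011) pp. 817–826.

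[14] D. Gusfield, "Sensitivity analysis for combinatorial optimization", Dissertation, University of California (Berkeley, CA, 1980).

[15] S. Karlin, *Total positivity*, Vol. I (Stanford University Press, Stanford, CA, 1968).

[16] P. McMullen, "The maximum numbers of faces of a convex polytope", *Mathematika* 17 (1970) 179–184.

[17] N. Megiddo, "Improved asymptotic analysis of the average number of steps performed by the self-dual simplex algorithm", *Mathematical Programming* 35 (1986) 140–172.

[18] S. Smale, "On the average number of steps of the simplex method of linear programming", *Mathematical Programming* 27 (1983) 241–262.

[19] S. Smale, "The problem of the average speed of the simplex method", in: A. Bachem, M. Grötschel and B. Korte, eds., *Mathematical programming: The state of the art* (Springer, Berlin, 1983) pp. 530–539.

[20] M.J. Todd, "Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems", *Mathematical Programming* 35 (1986) 173–192.
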